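# Sharp Accuracy Exponents for Distributed Weighted Least Squares in Locally Periodic Networks with Missing Self Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sui, Marelli, Fu and Lu proved that the error of a message-passing algorithm for weighted least squares decays exponentially in the loop-free depth $l$ of a node. One of their assumptions is that every node has a full-rank self measurement. We study what remains without it, for networks that repeat a fixed finite pattern up to depth $l$ around the node and are arbitrary further away. The worst-case error in the information matrix then stays bounded away from zero, decays exponentially, or has exact order $l^{-r}$ with $r>0$ rational. In the last case, $r\ge1$ if the node of interest has a full-rank self measurement, and $r\ge1/2$ at every node if the joint measurements are scalar. Both bounds are attained, the second by a pattern with twelve nodes. No condition on sparsity or signal-to-noise ratio is needed, but the constants depend on the pattern.

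**Keywords:** Distributed estimation, weighted least squares, Gaussian belief propagation, convergence rate.

## 1 Introduction

In a large sensor network, each node usually needs only its own part of the global state. The message-passing algorithm of [2], a form of Gaussian belief propagation, delivers that part of the weighted least-squares (WLS) estimate exactly when the network is acyclic. On a cyclic network it solves the problem on an unrolled tree instead [3]. Sui, Marelli, Fu and Lu [1] showed that, under conditions on sparsity and signal-to-noise ratio, the resulting error at a node is exponentially small in its loop-free depth.

Their analysis assumes that every node can estimate its state from its own measurement. We call such a node *anchored*. In localization and synchronization problems, most nodes are not anchored. Other convergence results also need a local source of information. Du et al. [4] use a proper prior at each node, and Marelli et al. [5] use a dominance inequality at each node. Both obtain geometric convergence of the information matrices. Watanabe [6] has recently described the algebraic structure of the fixed points. On a single loop the recursion is a Riccati equation, which is known to lose exponential convergence when noise-free modes lie on the unit circle [7]. We know of no sharp rate for general networks without such assumptions.

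In this paper we drop the assumption and fix only the local structure of the network, through a finite pattern. We prove a gap theorem. At an anchored node, if the worst-case error tends to zero with the depth $l$, then it is $O(1/l)$, and a ring shows that this cannot be improved. At an arbitrary node, with scalar joint measurements, the corresponding bound is $O(l^{-1/2})$, and we construct a pattern that attains it. Whether $1/2$ is also the smallest exponent for vector joint measurements is left open. We also give linear-algebraic conditions under which the error tends to zero.

The proof compares the $N$-th iterate with a fixed point of the recursion multiplied by $1+1/N$. The idea of using a semialgebraic discounted problem comes from stochastic games [8]. We then show that a sum of variances at this perturbed fixed point is within $O(1/N)$ of an integer. Without the perturbation, integrality is known in other settings: see Aomoto's formula for periodic operators on trees [9], Linnell's theorem for free groups [10], and the subspace formula for noncommutative rank [11]. Our two extreme initializations correspond to the free and wired boundary conditions of electrical networks [12].

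Section 2 states the problem, and Section 3 reduces it to two trees. Section 4 collects the tools. Sections 5 and 6 treat the information matrix and the state estimate. Section 7 constructs the extremal examples, and Section 8 concludes. The lemmas are proved in the Appendix.

## 2 Problem Formulation

A *network* is a finite simple graph with an unknown vector $x_i\in\mathbb R^{n_i}$ at each node, together with measurements
$$z_i=C_ix_i+v_i,\qquad z_{ij}=C_{ij}x_i+C_{ji}x_j+v_{ij}$$
at its nodes and edges. The noises are independent and have zero mean and positive definite covariances. After whitening, we take every covariance to be the identity $I$. A self measurement may be absent. Node $i$ is *anchored* if $C_i$ has full column rank.

We write $W[y]=y^TWy$, use $\dagger$ for the pseudoinverse, and order symmetric matrices by positive semidefiniteness. The notation $a\asymp b$ means that $a/b$ stays between two positive constants.

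A *message family* $W$ assigns to each directed edge $i\to j$ a matrix $W_{i\to j}\ge0$ of the size of $z_{ij}$. Operations on families are taken edge by edge. With $\mathcal N_i$ the set of neighbours of $i$, define
$$Q_i(W)=C_i^TC_i+\sum_{j\in\mathcal N_i}C_{ij}^TW_{j\to i}C_{ij},\qquad P_{ij}(W)=Q_i(W)-C_{ij}^TW_{j\to i}C_{ij},$$
$$F(W)_{i\to j}[y]=\min_x\ \|y-C_{ij}x\|^2+P_{ij}(W)[x].\tag{1}$$
If $P_{ij}>0$, then $F(W)_{i\to j}=(I+C_{ij}P_{ij}^{-1}C_{ij}^T)^{-1}$. Put
$$W^-(N)=F^N(0),\qquad W^+(N)=F^N(I).$$

At step $N$, the algorithm of [1] reports the information matrix $Q_i(N)=Q_i(W^-(N-1))$. If some nodes are not anchored, we define its outputs by giving every node an extra self measurement, with value zero and information $\varepsilon I$, and letting $\varepsilon\downarrow0$. This yields exactly (1). The sequence $W^+(N)$ is the one used in [5].

The centralized information matrix of node 1 is given by
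$$Q_1^{\rm WLS}[u]=\min_{x:\,x_1=u}\ \sum_i\|C_ix_i\|^2+\sum_{(i,j)}\|C_{ij}x_i+C_{ji}x_j\|^2.\tag{2}$$
When it is invertible, all WLS solutions have the same component $\hat x_1^{\rm WLS}$, whose error covariance is $(Q_1^{\rm WLS})^{-1}$. Our aim is to bound $Q_1(N)-Q_1^{\rm WLS}$.

## 3 Graph Representations

### 3.1 Patterns

A *pattern* is a fixed network $\mathcal P$ with a distinguished node 1. For a network $\mathcal G$, let $\mathcal B_l$ be the subgraph induced by the nodes within distance $l$ of node 1. The loop-free depth of node 1 is at least $l$ when $\mathcal B_l$ is acyclic.

We say that $\mathcal G$ *matches $\mathcal P$ to depth $l$* if $\mathcal B_l$ is acyclic and its nodes admit a map $\varphi$ into $\mathcal P$, with $\varphi(1)=1$, such that for each $i\in\mathcal B_l$:

1. nodes $i$ and $\varphi(i)$ have the same self measurement matrix;
2. the edges at $i$ correspond one to one to those at $\varphi(i)$, with the same matrices $C_{ij}$, and an edge $(i,j)$ inside $\mathcal B_l$ corresponds to $(\varphi(i),\varphi(j))$.

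For example, every covering graph of $\mathcal P$ with girth at least $2l+2$ matches $\mathcal P$ to depth $l$. The worst-case error is
$$\mathcal E(l)=\sup\big\{\|Q_1(N)-Q_1^{\rm WLS}\|:\ \mathcal G\text{ matches }\mathcal P\text{ to depth }l,\ N\ge l+1\big\},$$
where both matrices are computed on $\mathcal G$.

### 3.2 Reduction to two trees

From now on, $F$ and $W^\pm(N)$ refer to $\mathcal P$, and constants may depend on $\mathcal P$. Let $Q^\pm(l)=Q_1(W^\pm(l))$. The inequalities in the next lemma follow the sandwich argument of [1].

**Lemma 1.** If $\mathcal G$ matches $\mathcal P$ to depth $l$ and $N\ge l+1$, then $Q_1(N)$ and $Q_1^{\rm WLS}$ both lie between $Q^-(l)$ and $Q^+(l)$. Over such networks, $Q_1^{\rm WLS}$ comes arbitrarily close to both ends, and
$$\mathcal E(l)=\|Q^+(l)-Q^-(l)\|.$$
Every rule that uses only the data held by the nodes of $\mathcal B_l$ has worst-case error at least $\mathcal E(l)/2$.

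## 4 Preliminaries

For each self or joint measurement $o$, define a matrix $Z_o(W)$ by
$$Z_i(W)[y]=\min_x\ \|y-C_ix\|^2+\sum_{j\in\mathcal N_i}W_{j\to i}[C_{ij}x],$$
$$Z_{ij}(W)[y]=\min_{x_i,x_j}\ \|y-C_{ij}x_i-C_{ji}x_j\|^2+P_{ij}(W)[x_i]+P_{ji}(W)[x_j].$$
The matrix $I-Z_o$ is the covariance that the messages assign to the fitted value of measurement $o$. In particular, $I-Z_i=C_iQ_i^\dagger C_i^T$. Put
$$h(W)=\sum_o\operatorname{tr}\big(I-Z_o(W)\big).$$

**Proposition 2.**

1. Each of the maps $\Psi=F,Q_i,Z_o$ is monotone, concave, semialgebraic and continuous along decreasing sequences. Also, $\Psi(tW)\ge t\Psi(W)$ for $0\le t\le1$.
2. $W^-(N)$ increases to a fixed point $W^-$ of $F$, and $W^+(N)$ decreases to the greatest fixed point $W^+$.
3. $W^-(N)\ge(1-c\rho^N)W^-$ for some $c>0$ and $\rho<1$.

We use two standard facts [13]. A function defined from semialgebraic functions by a first-order formula is semialgebraic. A nonnegative semialgebraic function of $\lambda>0$ either vanishes near $0$ or is asymptotic to $c\lambda^r$ as $\lambda\downarrow0$, with $c>0$ and $r$ rational.

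**Notation.** Let $n=\sum_in_i$. A *subspace family* $V$ consists of subspaces $V_i\subseteq\ker C_i$. Define
$$\nu(V)=n-\sum_i\dim V_i+\sum_{(i,j)}\dim(C_{ij}V_i+C_{ji}V_j).$$
Call $V$ *balanced* if $C_{ij}V_i=C_{ji}V_j$ on every edge. Sums of balanced families are balanced, so there is a largest one, $V^-$. Set
$$\delta=\nu(V^-)-\min_V\nu(V).$$
This is a nonnegative integer, and it does not depend on the noise covariances.

## 5 Accuracy Analysis for the Information Matrix

### 5.1 Main Results

**Theorem 3.** Let $\mathcal P$ be any pattern. Then $\mathcal E(l)$ is bounded away from zero, or decays exponentially, or satisfies $\mathcal E(l)\asymp l^{-r}$ for a rational $r>0$. In the last case:

**(a)** If node 1 is anchored, then $r\ge1$.

**(b)** If all joint measurements of $\mathcal P$ are scalar, then $r\ge1/2$. If in addition $Q_1(W^+)>0$, then $r\ge1$.

**(c)** There are patterns with scalar joint measurements having $r=1$ at an anchored node, $r=3/2$ at an anchored node, and $r=1/2$ at an unanchored node.

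**Remark.** At an anchored node, all the information matrices involved lie in a compact set of positive definite matrices. The worst-case covariance error, which is the quantity bounded in [1], therefore has the same order as $\mathcal E(l)$.

**Remark.** The proof also bounds the speed of the iteration $W^+(N)$ on any fixed network, whether or not $\mathcal E(l)\to0$. Its information matrices converge as $O(1/N)$ at anchored nodes. With scalar joint measurements, they converge as $O(N^{-1/2})$ at all nodes. Both rates are attained.

The second theorem gives conditions under which the error vanishes.

**Theorem 4.** For every pattern:

**(a)** $h(W^-(l))-h(W^+(l))=\delta+O(1/l)$. Thus $Z_o(W^-)=Z_o(W^+)$ for all $o$ if and only if $\delta=0$. In that case, $\mathcal E(l)=O(1/l)$ if node 1 is anchored.

**(b)** If $V^-=0$, then $\mathcal E(l)$ decays exponentially. This condition holds if and only if all $Q_i(W^-(N))$ are invertible for large $N$.

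**(c)** If $\nu(V)>n$ for every $V\ne0$, then all $Q_i(W^+(N))$ converge exponentially to invertible limits.

### 5.2 Proof of Theorem 3

We first introduce the perturbed fixed points. Let
$$\Delta(N)=W^+(N)-W^+,\qquad \Phi(\Delta)=F(W^++\Delta)-W^+.$$
Then $\Delta(N+1)=\Phi(\Delta(N))$, and $\Phi$ is monotone and concave with $\Phi(0)=0$. For $\lambda,\varepsilon\ge0$, let $W_\lambda$ and $D(\lambda,\varepsilon)$ be the greatest message families satisfying, respectively,
$$W\le(1+\lambda)F(W),\qquad D\le(1+\lambda)\Phi(D)+\varepsilon I.\tag{3}$$
To construct them, iterate the right-hand sides from $(1+\lambda+\varepsilon)I$. The iterates decrease and dominate every solution. Their limits satisfy (3) with equality, and are monotone and semialgebraic in the parameters.

The family $W^++D(\lambda,0)$ satisfies the first inequality in (3). Together with continuity along decreasing sequences, this gives
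$$W^++D(\lambda,0)\le W_\lambda,\qquad \lim_{\lambda\downarrow0}W_\lambda=W^+,\qquad \lim_{\varepsilon\downarrow0}D(\lambda,\varepsilon)=D(\lambda,0).\tag{4}$$

The first lemma transfers rates from these fixed points to the iteration.

**Lemma 5.** Let $\Psi$ be one of the maps $Q_i$ or $Z_o$. Put
$$\psi(\Delta)=\operatorname{tr}\big(\Psi(W^++\Delta)-\Psi(W^+)\big),\qquad g(\lambda)=\psi(D(\lambda,0)).$$
If $g$ vanishes near $0$, then $\psi(\Delta(N))$ decays exponentially. Otherwise $g(\lambda)\sim c\lambda^r$ with $c>0$ and a rational $r>0$, and $\psi(\Delta(N))\asymp N^{-r}$.

The next lemma is the counting step. It uses the fact that the two messages on an edge come from the same measurement.

**Lemma 6.** Let $W=(1+\lambda)F(W)$ with $\lambda\ge0$, and let $V_i=\ker Q_i(W)$. Then $V$ is balanced,
$$C_{ij}V_i=\ker W_{i\to j}\cap\ker W_{j\to i},\qquad\text{and}\qquad 0\le\nu(V)-h(W)\le\lambda n.$$

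Taking $\lambda=0$ shows that $h(W^+)$ is an integer. By (4), $h(W_\lambda)\to h(W^+)$. For small $\lambda$, the integer that Lemma 6 attaches to $W_\lambda$ must therefore equal $h(W^+)$. Hence
$$\sum_o\operatorname{tr}\big(Z_o(W_\lambda)-Z_o(W^+)\big)\le\lambda n,\tag{5}$$
and every term of this sum is nonnegative.

**Lemma 7.** If all joint measurements are scalar, then $W_\lambda-W^+=O(\sqrt\lambda)$. If also $Q_i(W^+)>0$, then $Q_i(W_\lambda)-Q_i(W^+)=O(\lambda)$.

*Proof of Theorem 3.* Write
$$Q^+(l)-Q^-(l)=\big(Q^+(l)-Q_1(W^+)\big)+\big(Q_1(W^+)-Q_1(W^-)\big)+\big(Q_1(W^-)-Q^-(l)\big).$$
All three terms are positive semidefinite, and the third decays exponentially by Proposition 2. If the second is nonzero, then $\mathcal E(l)$ is bounded away from zero. Otherwise Lemma 5, with $\Psi=Q_1$, gives the other two alternatives.

If node 1 is anchored, the relation $Z_1=I-C_1Q_1^{-1}C_1^T$ shows that increments of $Z_1$ and of $Q_1$ have the same order. Then (4) and (5) give $g(\lambda)=O(\lambda)$, which proves (a). Part (b) follows in the same way from (4) and Lemma 7. Part (c) is proved in Sections 7.1 and 7.2. ∎

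### 5.3 Proof of Theorem 4

**Lemma 8.** We have $\ker Q_i(W^-)=V_i^-$ for all $i$, and $h(W^+)=\min_V\nu(V)$.

**Lemma 9.** If $W=F(W)$ and $Q_i(W)>0$ for all $i$, then $W^+(N)$ converges exponentially to $W$.

*Proof of Theorem 4.* Lemmas 6 and 8 give $h(W^-)-h(W^+)=\delta$. By Proposition 2, $h(W^-(l))$ converges exponentially. By (4), (5) and Lemma 5, $h(W^+(l))=h(W^+)+O(1/l)$. Since $Z_o(W^-)\le Z_o(W^+)$, these matrices all agree exactly when $\delta=0$. At an anchored node $Z_1$ determines $Q_1$, so Theorem 3(a) completes (a).

For (b), apply Lemma 8, and then Lemma 9 with $W=W^-$.

For (c), the family $V_i=\ker Q_i(W^+)$ satisfies $\nu(V)=h(W^+)\le\nu(0)=n$. It is therefore zero, and Lemma 9 applies to $W^+$. ∎

## 6 Accuracy Analysis for the State Estimate

### 6.1 Main Result

Let $\hat x_1(N)$ be the estimate that the algorithm produces at step $N$. We consider step $l+1$, at which it has used exactly the measurements inside $\mathcal B_l$.

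**Theorem 10.** Suppose that node 1 is anchored. Then
$$\sup_{\mathcal G}\ \mathbb E\|\hat x_1(l+1)-\hat x_1^{\rm WLS}\|^2=\operatorname{tr}\big(Q^-(l)^{-1}-Q^+(l)^{-1}\big),$$
where $\mathcal G$ ranges over the networks that match $\mathcal P$ to depth $l$. This quantity is within constant factors of $\mathcal E(l)$. If it tends to zero, it is $O(1/l)$, and this order is attained.

### 6.2 Proof of Theorem 10

The algorithm is exact on trees [2]. Hence $\hat x_1(l+1)$ is the WLS estimate from $\mathcal B_l$. It is linear and unbiased, with covariance $Q^-(l)^{-1}$.

By the Gauss–Markov theorem, $\hat x_1(l+1)-\hat x_1^{\rm WLS}$ is uncorrelated with $\hat x_1^{\rm WLS}$. Its covariance is therefore $Q^-(l)^{-1}-(Q_1^{\rm WLS})^{-1}$. Lemma 1 gives the supremum, and Theorem 3 gives the rest. ∎

## 7 Examples

All joint measurements in this section are scalar. We call $1/W_{i\to j}\in(0,\infty]$ the *variance* of a message.

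### 7.1 Exponent 1 at an anchored node

Take a ring of $L\ge3$ nodes with states $(a_k,b_k)\in\mathbb R^2$ and no self measurements. Attach to ring node $k$ a leaf with scalar state $x_k$. The measured quantities are
$$a_{k+1}-a_k-b_k,\qquad b_k-x_k,\qquad x_k.$$
Node 1 is the leaf with state $x_1$, and the pattern is the case $L=3$.

After the first step, each leaf sends variance $2$. On each of its edges, a ring node sends one plus the sum of the variances received on its other two edges. For $W^-(N)$, all variances sent by ring nodes are infinite, so $Q^-(l)=1$. For $W^+(N)$, the variance along the ring is $3N$ when $N\ge1$. The variance sent to a leaf is then $6N-5$ when $N\ge2$. Hence
$$\mathcal E(l)=\frac1{6l-5},\qquad l\ge2.$$

The ring with $L=2l$, which has loop-free depth $l$ at node 1, already has an error of this order. The only combination of ring measurements that eliminates the $a_k$ is their sum. Eliminating the $b_k$ and the other $x_k$ leaves a second measurement of $x_1$, with variance $L+L+(L-1)$. The true covariance is thus $1-1/(6l)$. The algorithm returns the estimate $z_1$ and the covariance $1$ at every step. Both its covariance error and its mean-square mismatch equal $1/(6l)$, however long it runs.

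### 7.2 Exponents 1/2 and 3/2

The pattern has nodes $A_k,S_k,T_k,X_k$ for $k\in\mathbb Z_3$.

- $S_k$ has state $(\xi_1,\xi_2)$. It is joined to $A_{k+1}$ and $A_{k+2}$ by *input* edges, and to $A_k$ by an *output* edge. It contributes $\xi_1$, $\xi_2$ and $(\xi_1+\xi_2)/\sqrt2$ to these three measurements.
- $T_k$ has state $(\eta_1,\eta_2,\eta_3)$. It is joined to $T_{k+1},T_{k+2},A_k,X_k$, and contributes $\eta_1,\eta_2,\eta_3,\eta_1+\eta_2+\eta_3$, respectively.
- $A_k$ and $X_k$ are scalar, with coefficient $1$ on each edge. Only the $X_k$ have self measurements, with coefficient $1$.

Each $X_k$ sends variance $2$ after the first step. Starting from a multiple of $I$, the other variances depend only on the type of the directed edge. We name them as follows.

| Edge | Variances |
|---|---|
| output | $s$ for $S\to A$, and $q$ for $A\to S$ |
| input | $v$ for $A\to S$, and $p$ for $S\to A$ |
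| $A$–$T$ | $u$ for $A\to T$, and $f$ for $T\to A$ |
| $T$–$T$ | $t$ |
| $T$–$X$ | $e$ for $T\to X$ |

With $\mu=1+\lambda$, consider the equations
$$\begin{aligned}
\mu s&=1+v,&\qquad \mu v&=1+(1/s+1/p+1/f)^{-1},\\
\mu p&=1+2q+v,& \mu q&=1+(2/p+1/f)^{-1},\\
\mu t&=3+t+u,& \mu u&=1+(1/s+2/p)^{-1},\\
\mu f&=3+2t,& \mu e&=1+2t+u.
\end{aligned}\tag{6}$$

For $\mu=1$, these are the fixed-point equations of $F$. They force $t=f=e=\infty$, then $p=q=\infty$, and then $s=v=u=\infty$. So $W^+=W^-$, and these families vanish except on the edges $X_k\to T_k$.

For $\lambda>0$, the reciprocals of the remaining entries of $D(\lambda,0)$ therefore satisfy (6). The choice $s=v=1/\lambda$, with the other six variances infinite, satisfies the second inequality in (3) for $\varepsilon=0$. Hence $D(\lambda,0)$ has $s,v\le1/\lambda$, and (6) then makes all eight variances finite. By (4), they all tend to infinity as $\lambda\downarrow0$.

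The first two rows of (6) give the identities
$$(\mu v-1)\Big(\frac sp+\frac sf\Big)+\lambda(s+v)=2,\qquad(\mu q-1)\frac pf+\lambda(p+2q)=v+3.\tag{7}$$
Since $s\sim v$, the first identity shows that $\zeta=v/p\to0$. Then (6) gives $u\sim v$, $q\sim p/2$ and $f\sim e\sim2v/\lambda$. Substituting in (7), and dividing the second identity by $p$, we obtain
$$v\Big(\zeta+\frac{5\lambda}2\Big)\sim2,\qquad\frac{\lambda}{4\zeta}+2\lambda\sim\zeta.$$
Thus $\zeta\sim\sqrt\lambda/2$, $v\sim4\lambda^{-1/2}$ and $e\sim8\lambda^{-3/2}$.

The function $g$ of Lemma 5 equals $1/s+2/p+1/f\sim\lambda^{1/2}/4$ at $A_k$, and $1/e\sim\lambda^{3/2}/8$ at $X_k$. Therefore
$$\mathcal E(l)\asymp l^{-1/2}\ \text{ at }A_k,\qquad\mathcal E(l)\asymp l^{-3/2}\ \text{ at the anchored node }X_k.$$
This completes the proof of Theorem 3(c).

### 7.3 The role of the hypotheses

The error need not vanish. On the complete graph with four scalar nodes, measure only the differences $x_i-x_j$. Then $W^-=0$ and $W^+=1/2$ on every edge, so $\mathcal E(l)\to3/2$ and $\delta=2$.

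The gap theorem also needs a fixed finite pattern. Take a spherically symmetric tree with $b_k$ edges in layer $k$, difference measurements, and a unit self measurement at the root only. The two extreme information values at depth $l$ differ by $(\sum_{k\le l+1}1/b_k)^{-1}$. With $b_{k+1}\in\{b_k,2b_k\}$, this can tend to zero arbitrarily slowly, although the degrees and coefficients are bounded.

## 8 Conclusions

For networks that follow a fixed pattern, exponential accuracy of the information matrix survives whenever the algorithm of [1] eventually produces finite covariances at all nodes of the pattern. It can fail otherwise. If the worst-case error tends to zero at all, the slowest possible rate is $1/l$ at an anchored node. At an arbitrary node, with scalar joint measurements, it is $l^{-1/2}$. For unanchored nodes and vector joint measurements we have shown that the exponent is rational, but we have not determined its smallest value.

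## Appendix A: Proof of Proposition 2

For fixed $y$, $\Psi(W)[y]$ is an infimum of nonnegative, nondecreasing affine functions of $W$. This gives part 1. Since $0\le F\le I$, the two sequences are monotone, and $W^+(N)$ dominates every fixed point. Its limit is a fixed point by part 1.

The sequence $W^-(N)$ increases to $W^-$ in finite dimension, so $W^-(N)\ge t_NW^-$ with $t_N\to1$. Hence $F(W^-)\ge W^-(N+1)\ge t_NF(W^-)$, and $W^-$ is a fixed point.

For part 3, let $0<t\le1$. Replacing $P_{ij}$ by $tP_{ij}$ in (1) changes the resulting matrix $a$ into $ta(I-(1-t)a)^{-1}$. This is immediate for $P_{ij}>0$, and follows in general by a decreasing limit. Let $\omega$ be the smallest nonzero eigenvalue in $W^-$; if there is none, the claim is trivial. Since $P_{ij}(tW)\ge tP_{ij}(W)$,
$$F(tW^-)\ge t'W^-,\qquad\text{where}\quad\frac1{t'}-1=(1-\omega)\Big(\frac1t-1\Big).$$
Iterating from some $t_N>0$ proves the claim. ∎

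## Appendix B: Proof of Lemma 1

Deleting from (2) all terms that involve a node outside $\mathcal B_l$ gives a lower bound. Setting all outside states to zero gives an upper bound. Eliminating the nodes of $\mathcal B_l$ from the leaves inwards, by (1), identifies these bounds as $Q^-(l)$ and $Q^+(l)$. The messages entering $\mathcal B_l$ at time $N-l-1$ lie between $0$ and $I$, so monotonicity gives the same bounds for $Q_1(N)$.

Now end each edge leaving $\mathcal B_l$ at its own leaf $j$, with $C_{ji}=I$ and $C_j=\sqrt\tau I$. For this network,
$$Q_1^{\rm WLS}=Q_1\Big(F^l\Big(\frac{\tau}{1+\tau}I\Big)\Big).$$
By Proposition 2, this tends to $Q^-(l)$ as $\tau\to0$, and to $Q^+(l)$ as $\tau\to\infty$. Since $Q_1(l+1)=Q^-(l)$, the formula for $\mathcal E(l)$ follows. The data held in $\mathcal B_l$ do not depend on $\tau$, which proves the last claim. ∎

## Appendix C: Proof of Lemma 5

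The function $\psi$ is monotone and concave, with $\psi(0)=0$.

*Step 1: lower bound.* We have $\Delta(0)=I-W^+\ge\Phi(D(\lambda,0))$. Concavity gives $\Phi(tD)\ge t\Phi(D)$ for $0\le t\le1$. Hence $\Delta(N)\ge(1+\lambda)^{-N-1}D(\lambda,0)$. Taking $\lambda=1/N$,
$$\psi(\Delta(N))\ge g(1/N)/4.\tag{8}$$

*Step 2: the exponential case.* Concavity and maximality give $tD(\lambda,\varepsilon)\le D(\lambda,t\varepsilon)$ for $0\le t\le1$. Thus
$$\Phi(D(\lambda,\varepsilon))\le\frac{D(\lambda,\varepsilon)}{1+\lambda}\le D\Big(\lambda,\frac{\varepsilon}{1+\lambda}\Big).$$
Since $\Delta(0)\le I\le D(\lambda,1)$, induction yields
$$\Delta(N)\le D\big(\lambda,(1+\lambda)^{-N}\big).\tag{9}$$
Suppose that $g(\lambda_0)=0$ for some $\lambda_0>0$. The semialgebraic function $\psi(D(\lambda_0,\varepsilon))$ tends to zero with $\varepsilon$, so it is $O(\varepsilon^\beta)$ for some $\beta>0$. By (9), $\psi(\Delta(N))$ decays exponentially.

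*Step 3: the polynomial case.* Otherwise $g(\lambda)\sim c\lambda^r$, and $r>0$ by (8). The function
$$\lambda\mapsto\sup\{\varepsilon\le1:\ \psi(D(\lambda,\varepsilon))\le2g(\lambda)\}$$
is positive and semialgebraic. It therefore exceeds $\lambda^K$ near $0$, for some positive integer $K$. Put $D_\lambda=D(\lambda,\lambda^K)$. Then $D_\lambda>0$, and $\psi(D_\lambda)\le2g(\lambda)$ for small $\lambda$.

View $D_\lambda$ as a block diagonal matrix. Its determinant is positive and semialgebraic, so $\det D_\lambda\le c_0\det D_{\lambda/2}$ for $\lambda\le\lambda_0$, with $\lambda_0$ small. All eigenvalues of $D_{\lambda/2}^{-1}D_\lambda$ are at least one. Hence $D_\lambda\le c_0D_{\lambda/2}$.

For $\gamma\ge1$, concavity gives
$$\Phi(\gamma D_{\lambda/2})\le\gamma\,\Phi(D_{\lambda/2})\le\frac{\gamma}{1+\lambda/2}D_{\lambda/2}.$$
So, once $\Delta(N)\le D_\lambda$, a further $O(1/\lambda)$ steps bring the iterate below $D_{\lambda/2}$. By (9), it falls below $D_{\lambda_0}$ after finitely many steps. It therefore falls below $D_{\lambda_02^{-k}}$ within $O(2^k)$ steps. Since $\Delta(N)$ decreases, $\psi(\Delta(N))=O(N^{-r})$. Together with (8), this proves the lemma. ∎

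## Appendix D: Proof of Lemma 6

Let $\mu=1+\lambda$. Fix an edge and abbreviate
$$C=C_{ij},\quad P=P_{ij}(W),\quad a=F(W)_{i\to j},\quad b=F(W)_{j\to i},\quad U=\ker a\cap\ker b.$$
Then $Q_i=P+\mu C^TbC$ and $I-a=C(P+C^TC)^\dagger C^T$. By (1), $\ker a=C\ker P$. Hence $CV_i=U$. By symmetry $C_{ji}V_j=U$, which proves the first two claims.

Define $X_\mu=\mu C(P+\mu C^TbC)^\dagger C^Tb$ and $\tau_{ij}=\operatorname{tr}X_\mu$. Expanding $\operatorname{tr}(Q_i^\dagger Q_i)$ gives
$$\operatorname{rank}Q_i=\operatorname{tr}(I-Z_i)+\sum_{j\in\mathcal N_i}\tau_{ij}.\tag{10}$$
Minimizing first over $x_j$ in the definition of $Z_{ij}$ gives $Z_{ij}=b-bX_1$.

We now express these quantities through $a$ and $b$. For any $y$, the vector $x=\mu(P+\mu C^TbC)^\dagger C^Tby$ satisfies
$$(P+C^TC)x=C^T\big(\mu by+(I-\mu b)Cx\big).$$
Multiplying by $C(P+C^TC)^\dagger$, we obtain
$$B_\mu X_\mu=\mu(I-a)b,\qquad B_\mu=a+\mu(I-a)b.$$

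The matrix $B_\mu$ vanishes on $U$ and preserves $U^\perp$. It is invertible on $U^\perp$. Indeed, if $B_\mu^Ty=0$, then pairing with $(I-a)y$ gives
$$(a-a^2)[y]+\mu\,b[(I-a)y]=0.$$
Both terms are nonnegative, so $b(I-a)y=0$. It follows that $ay=0$, and then $by=0$.

Since $X_\mu$ vanishes on $U$, we conclude that
$$\tau_{ij}=\operatorname{tr}\big(\mu B_\mu^{-1}(I-a)b\big),\qquad\operatorname{tr}Z_{ij}=\operatorname{tr}\big(bB_1^{-1}a\big),\tag{11}$$
where the right-hand sides are computed on $U^\perp$.

Suppose first that $a=(I+S)^{-1}$ and $b=(I+T)^{-1}$ on $U^\perp$, with $S,T\ge0$. Then (11) becomes
$$\tau_{ij}=\operatorname{tr}\big(\mu S(I+T+\mu S)^{-1}\big),\qquad\operatorname{tr}Z_{ij}=\operatorname{tr}(I+S+T)^{-1}.$$
The matrix $\mu(I+T+\mu S)^{-1}$ lies between $(I+S+T)^{-1}$ and $\mu(I+S+T)^{-1}$. Adding the two directions of the edge,
$$\theta_{ij}\le\tau_{ij}+\tau_{ji}\le\mu\theta_{ij},\qquad\theta_{ij}=\dim U^\perp-\operatorname{tr}Z_{ij}.\tag{12}$$
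For singular $a$ or $b$, replace them on $U^\perp$ by $(1-\varepsilon)a+\varepsilon I$ and $(1-\varepsilon)b+\varepsilon I$. The expressions in (11) are continuous at $\varepsilon=0$, so (12) still holds.

Finally, summing (10) over the nodes gives
$$\nu(V)-h(W)=\sum_{(i,j)}(\tau_{ij}+\tau_{ji}-\theta_{ij}).$$
By (12), this lies between $0$ and $\lambda\sum\theta_{ij}$. By (10) and (12), $\sum\theta_{ij}\le n$. ∎

## Appendix E: Proof of Lemma 7

Write $w=W_\lambda$ and $w^+=W^+$. Call a directed edge $e$ *slow* if $(w_e-w_e^+)/\lambda\to\infty$ as $\lambda\downarrow0$. By semialgebraicity, $w_e-w_e^+=O(\lambda)$ on all other edges. If no edge is slow, there is nothing to prove.

*Step 1: the message opposite to a slow edge is $O(\lambda)$.* Let $i\to j$ be slow. Put $a=w_{i\to j}/(1+\lambda)$ and $b=w_{j\to i}/(1+\lambda)$, with limits $a^+\le a$ and $b^+\le b$. By (11), $Z_{ij}=ab/(a+b-ab)$, whose derivative in $a$ is at least $b^2$.

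If $b^+>0$, then $Z_{ij}(w)-Z_{ij}(w^+)\ge(b^+)^2(a-a^+)$, contradicting (5). So $b^+=0$ and $Z_{ij}(w^+)=0$. Now (5) and $Z_{ij}(w)\ge\min(a,b)/2$ give $b=O(\lambda)$.

*Step 2: freezing the other messages.* Let $\hat w$ equal $w$ on slow edges and $w^+$ elsewhere. Then $\hat w\le w$ and $w-\hat w=O(\lambda)$. For small $\lambda$, the support of $\hat w$ is fixed, and each of its nonzero entries divided by $\lambda$ tends to infinity.

A least-squares solution with full column rank and positive diagonal weights lies in the convex hull of the solutions of the nonsingular square subsystems [14]. Apply this to (1) at $\hat w$, with $y=1$, after restricting $x$ to the span of the rows of positive weight. It gives a minimizer that is bounded uniformly in $\lambda$. Using that minimizer as a trial point for $w$, we get $0\le F(w)-F(\hat w)=O(\lambda)$. Hence
$$F(\hat w)=w+O(\lambda).\tag{13}$$

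*Step 3: the slow variances satisfy an almost linear system.* At node $i$, call *active* the rows of $C_i$ and the rows $C_{ik}$ with $\hat w_{k\to i}>0$.

Let $k\to i$ be slow. By Step 1, $F(\hat w)_{i\to k}=O(\lambda)$. On the other hand, compare $\hat w$ with multiples of the indicator of its support. By Proposition 2, $F(\hat w)_{i\to k}$ is either zero or at least a constant times the smallest nonzero entry of $\hat w$. It must therefore be zero. So there is an $x$ with
$$C_{ik}x=1,\qquad P_{ik}(\hat w)x=0.\tag{14}$$
That is, $C_{ik}$ is not in the span of the other active rows.

Now let $e=(i\to j)$ be slow. By (13), $F(\hat w)_e>0$, so
$$1/F(\hat w)_e=1+C_{ij}P_{ij}(\hat w)^\dagger C_{ij}^T.$$
The last term is the minimum of $\sum(\text{coefficient})^2/\text{weight}$ over all representations of $C_{ij}$ by the active rows other than that of the edge $(i,j)$. By (14), the row of a slow incoming edge has the same coefficient in every representation. The weights of the remaining rows do not depend on $\lambda$.

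Put $R_e=1/w_e$, and note that $\lambda R_e\to0$ on slow edges. With (13), we obtain
$$R_e+O(\lambda R_e^2)=c_e+\sum_{f\text{ slow}}m_{ef}R_f,\tag{15}$$
where $c_e\ge1$ and $m_{ef}\ge0$ are constants.

*Step 4: the exponent.* Each slow $R_e$ is asymptotic to $\xi_e\lambda^{-\alpha_e}$, with $\xi_e>0$ and $\alpha_e\ge0$. Let $\alpha$ be the least exponent, and let $\mathcal S$ be the set of slow edges attaining it. By (15), if $e\in\mathcal S$ and $m_{ef}>0$, then $f\in\mathcal S$. We may thus restrict (15) to $\mathcal S$.

If $\alpha=0$, then $\xi=c+m\xi$ with $c\ge1$, so $m$ has spectral radius less than one. Then (15) gives $R-\xi=O(\lambda)$, contradicting slowness.

Hence $\alpha>0$ and $m\xi=\xi$. Since $\xi$ is positive, $m$ has spectral radius one, and there is a nonzero $y\ge0$ with $y^Tm=y^T$. Multiplying (15) by $y^T$ gives
$$0<y^Tc=O(\lambda^{1-2\alpha}).$$
Therefore $\alpha\ge1/2$. Every slow edge has $w_e^+=0$ and $w_e=O(\sqrt\lambda)$, which proves the first claim.

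If a slow edge enters node $i$, the vector in (14) lies in $\ker Q_i(W^+)$. So no slow edge enters a node with $Q_i(W^+)>0$, which proves the second claim. ∎

## Appendix F: Proof of Lemma 8

The family $\ker Q_i(W^-)$ is balanced by Lemma 6. Conversely, let $V$ be balanced. If every $W_{j\to i}$ vanishes on $C_{ij}V_i$, then $P_{ij}(W)V_i=0$. Hence $F(W)_{i\to j}$ vanishes on $C_{ij}V_i=C_{ji}V_j$. Induction from $W=0$ gives $V_i\subseteq\ker Q_i(W^-)$. This proves the first claim.

Next we show that $h(W^+)\le n$ for every network. Add a self measurement with matrix $\sqrt\varepsilon I$ at each node. By Lemma 6, the augmented network has $h=n$ at its greatest fixed point, so the original measurements contribute at most $n$. As $\varepsilon\downarrow0$, this fixed point decreases to a fixed point of $F$ that dominates $W^+$, and hence to $W^+$. The matrices $Z_o$ of the original measurements decrease to $Z_o(W^+)$. The bound follows.

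Now take any subspace family $V$, and put $U_{ij}=C_{ij}V_i+C_{ji}V_j$. Form a network with states in $V_i^\perp$ by projecting each joint measurement onto $U_{ij}^\perp$. Mark its quantities with a bar, and extend its matrices by zero on $U_{ij}$.

Projection can only decrease each term of the cost. By induction $W^+(N)\ge\bar W^+(N)$, and so $Z_o(W^+)\ge\bar Z_o(\bar W^+)$. Applying the previous bound to the new network,
$$h(W^+)\le\bar h(\bar W^+)+\sum_{(i,j)}\dim U_{ij}\le\nu(V).$$
By Lemma 6, equality holds for $V_i=\ker Q_i(W^+)$. ∎

## Appendix G: Proof of Lemma 9

Since $P_{ij}+C_{ij}^TC_{ij}\ge Q_i>0$, the minimizer in (1) is $K_{ij}y$, where $K_{ij}=(P_{ij}+C_{ij}^TC_{ij})^{-1}C_{ij}^T$. At node $i$, write $M_{kj}=C_{ik}K_{ij}$, and define
$$\mathcal L(\Delta)_{i\to j}=\sum_{k\in\mathcal N_i\setminus j}M_{kj}^T\Delta_{k\to i}M_{kj}.$$
Using this minimizer as a trial point gives $F(W+\Delta)\le W+\mathcal L(\Delta)$. Hence $0\le W^+(N)-W\le\mathcal L^N(I-W)$. It suffices to show that the spectral radius $\sigma$ of $\mathcal L$ is less than one.

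Let $\omega$ be the smallest nonzero eigenvalue in $W$, or $1$ if there is none. Since $y-C_{ij}K_{ij}y=W_{i\to j}y$, (1) gives
$$\mathcal L(W)\le W-W^2\le(1-\omega)W.\tag{16}$$
A linear map that preserves a proper cone has an eigenvector in that cone for its spectral radius [15]. So the adjoint of $\mathcal L$, for the trace inner product, satisfies $\mathcal L^*Y=\sigma Y$ for some nonzero $Y\ge0$. If $\langle Y,W\rangle>0$, then (16) gives $\sigma\le1-\omega$.

Otherwise, the range of each $Y_{i\to j}$ lies in $\ker W_{i\to j}$. For $y$ in this kernel, the vector $x=K_{ij}y$ satisfies $C_{ij}x=y$ and $P_{ij}x=0$. Hence $P_{ik}x=C_{ij}^TW_{j\to i}y$ for $k\ne j$. We also have $P_{ik}K_{ik}=C_{ik}^TW_{i\to k}$. Evaluating $K_{ik}^TP_{ik}x$ in these two ways gives
$$W_{i\to k}M_{kj}\,y=M_{jk}^TW_{j\to i}\,y.$$
It follows that the family $Y'_{j\to i}=W_{j\to i}Y_{i\to j}W_{j\to i}$ satisfies $\mathcal L(Y')=\sigma Y'$.

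By Lemma 6, $\ker W_{i\to j}\cap\ker W_{j\to i}=0$, so $Y'\ne0$. Moreover, $Y'\le cW$ for some $c$. Iterating (16) again gives $\sigma\le1-\omega$. ∎
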